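# Chunking in the Linear Case: Sharp Rates for Per-Chunk Weight Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees $k$ identically distributed chunks of $S$ points in $\mathbb R^d$ can approximate Bayesian linear regression by averaging its per-chunk least squares weights. Lee & Storkey (2023) bounded the error of this approximation for sub-Gaussian inputs and conjectured that it converges as $k$ grows. We determine its worst-case order. For arbitrary bounded targets, we improve their bound by a factor of at least $2\sqrt d$ and prove a matching lower bound. For i.i.d. input–target pairs, with no linear model assumed and $S\gtrsim d$, the worst-case order is
$$\frac{d}{S\sqrt k}+\frac{\tau}{S}+\frac{d}{S^2},$$
where $\tau^2$ is the variance of the squared norm of a whitened input. Each term is necessary. The last replaces a remainder of order $(d/S)^{3/2}$ in recent analyses of the bias of least squares. Finally, we show that the convergence conjecture is false under the original assumptions and true under a small-ball condition.

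## 1 Introduction

How much is lost by fitting each chunk of a data stream separately and averaging the weights? Lee & Storkey (2023) raised this question in their study of *chunking*, the part of continual learning that remains once distribution shift is removed. For linear models they compared the weight average $m_{\rm WA}$ with the flat-prior Bayesian linear regression estimate $m_{\rm BLR}$, which forgets nothing.

Their Theorem 1 assumes $\alpha$-sub-Gaussian inputs of norm at most $a_x$, and target vectors of norm at most $a_y$. Let $\lambda$ be the smallest eigenvalue of the input covariance $\Sigma$. Whenever $\epsilon$ below is less than $\lambda$, the theorem gives
$$\|m_{\rm WA}-m_{\rm BLR}\|\le \frac{2a_xa_y}{\sqrt S}\,\frac{\epsilon}{(\lambda-\epsilon)^2},\qquad \epsilon=\alpha^2\Big[a_1\Big(\sqrt{\tfrac dS}+\tfrac dS\Big)+\delta\Big].\tag{1}$$
This holds on the event that every chunk covariance is within $\epsilon$ of $\Sigma$. That event has probability at least $1-ka_2e^{-a_3S\min(\delta,\delta^2)}$, for universal constants $a_1,a_2,a_3$.

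For well-conditioned data with entries of unit size, (1) is of order $d/\sqrt S$. It is therefore small only when $S\gg d^2$, and it does not improve with $k$. In a footnote, Lee & Storkey conjecture that the error converges almost surely to a constant as $k\to\infty$.

This paper makes three contributions:

- Under the hypotheses of (1), we remove the dependence on $a_x$ and obtain the optimal rate, which is $\sqrt{d/S}$ for targets of unit size (Theorem 1).
- For i.i.d. input–target pairs, we expand the error to second order, uniformly over $S\gtrsim d$. This gives the rate $d/(S\sqrt k)+\tau/S+d/S^2$, which we prove to be optimal (Theorem 2).
- We give a counterexample to the convergence conjecture. We then prove the conjecture under a small-ball condition and estimate the limit (Theorem 3).

## 2 Preliminaries and Related Work

Per-chunk averaging of least squares weights is known in distributed estimation as one-shot averaging (Zhang et al., 2013; Rosenblatt & Nadler, 2016). When a linear model is correct, each chunk gives an unbiased estimate. In that case Battey et al. (2015) bound the distance to the pooled estimate by $d/(S\sqrt k)$ up to logarithms, and Dobriban & Sheng (2021) compute the asymptotic loss of efficiency. The matrix $J$ in our proof of Theorem 1 is the excess covariance that arises in this calculation.

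Without a linear model, the per-chunk estimates have a bias that averaging cannot remove. For row subsampling, Wang et al. (2018) bound it by $d/S$ up to logarithms, and Niu et al. (2026) show that this order can occur. The closest results to ours describe when it is smaller. Chang et al. (2023) identify the first-order bias and bound it by $\tau/S$, in an expansion whose remainder is of order $(d/S)^{3/2}$ up to logarithms. Niu et al. (2026) bound the whole bias by $(d/S)^{3/2}$, up to logarithms, under exact leverage score sampling, which corresponds to $\tau=0$. Both works also cover inputs that are not sub-Gaussian.

For sub-Gaussian inputs we replace $(d/S)^{3/2}$ by the optimal $d/S^2$. This is smaller by a factor $\sqrt{dS}$, and it tends to zero even when $S$ is proportional to $d$. Bounds of order $\sqrt d/S$, up to logarithms, were known for particular sketches whose quadratic forms all concentrate (Dereziński et al., 2021; Garg et al., 2024). Our bound involves the variance of only one quadratic form.

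We use the leave-one-out and martingale arguments of this sketching literature. To these we add the observation that the second-order bias is governed by a cubic form in a single input. Polynomials of sub-Gaussian vectors can be controlled through the comparison theorem of van Handel (2025) and the coupling of Hua et al. (2026). Chen & Sanz-Alonso (2026) proved polynomial moment bounds in this way. Lemma 4 is a bound of that kind; we include a proof but claim no novelty for it.

## 3 The Linear Chunking Setting

The inputs are i.i.d. copies of a centred vector $x\in\mathbb R^d$ with covariance $\Sigma\succ0$. We assume that $z=\Sigma^{-1/2}x$ satisfies
$$\mathbb E e^{\langle v,z\rangle}\le e^{K^2\|v\|^2/2}\quad\text{for all }v.$$
For $\alpha$-sub-Gaussian inputs this holds with $K=\alpha/\sqrt\lambda$. We do not require $x$ to be bounded. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

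Chunk $t$ has input matrix $X_t\in\mathbb R^{S\times d}$ and targets $y_t\in\mathbb R^S$. Put $\hat\Sigma_t=X_t^\top X_t/S$ and $\hat\Sigma=\frac1k\sum_t\hat\Sigma_t$. The two estimates are
$$m_{\rm WA}=\frac1{kS}\sum_{t=1}^k\hat\Sigma_t^{-1}X_t^\top y_t,\qquad m_{\rm BLR}=\frac1{kS}\sum_{t=1}^k\hat\Sigma^{-1}X_t^\top y_t .$$
We measure the error by
$$\Delta=\|\Sigma^{1/2}(m_{\rm WA}-m_{\rm BLR})\|,$$
the root mean square difference between their predictions. The Euclidean error is at most $\Delta/\sqrt\lambda$. Every event on which we bound $\Delta$ includes the invertibility of all the $\hat\Sigma_t$.

## 4 Analysis of the Approximation Error

### 4.1 Arbitrary Targets

The bound (1) makes no assumption about how the targets are generated. We first find the correct rate at this level of generality.

**Theorem 1** (proved in Appendix B). *Let the targets satisfy $\|y_t\|\le a_y$. They may depend on all the inputs.*

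*(a) If $\max_t\|\hat\Sigma_t-\Sigma\|\le\epsilon<\lambda$, then*
$$\|m_{\rm WA}-m_{\rm BLR}\|\le\frac{a_y}{\sqrt S}\,\frac{\epsilon}{\lambda\sqrt{\lambda-\epsilon}}.$$

*(b) Let $S\ge Cd$ and $L\ge1$. With probability at least $1-e^{-L}-ke^{-cS}$, all such targets satisfy*
$$\Delta\le \frac{Ca_y}{S}\sqrt{d+L/k}.$$

*(c) Let $d\ge2$, $S\ge Cd$ and $2\le k\le e^{cS}$. With probability at least $c$, some such targets give $\Delta\ge ca_y\sqrt d/S$.*

Part (a) holds on the same event as (1). Since $a_x^2\ge\operatorname{tr}\Sigma\ge d\lambda$, it is smaller by the factor
$$\frac{2a_x\lambda}{(\lambda-\epsilon)^{3/2}}\ge\frac{2a_x}{\sqrt\lambda}\ge2\sqrt d .$$
Part (c) applies to every input distribution of Section 3. Any further gain must therefore use information about the targets.

### 4.2 Identically Distributed Pairs

In the chunking problem the pairs $(x,y)$ are themselves i.i.d. Let $\theta^*=\Sigma^{-1}\mathbb E[xy]$ and $e=y-\langle\theta^*,x\rangle$, and assume that $\mathbb E\exp(e^2/\sigma^2)\le2$. Then $\mathbb E[ex]=0$, but $\mathbb E[e\mid x]$ need not vanish. If $\|y_t\|\le a_y$ almost surely, independence forces $|y|\le a_y/\sqrt S$, so we may take $\sigma=Ca_y/\sqrt S$.

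Let $z'$ be a copy of $z$ independent of $(z,e)$, and define
$$\tau^2=\operatorname{Var}\|z\|^2,\qquad b_1=\mathbb E\big[e\|z\|^2z\big],\qquad b_2=\mathbb E\big[e\langle z,z'\rangle^3z'\big].$$
We always have $\tau\le Cd$. If $z$ has independent coordinates then $\tau\le C\sqrt d$, and if $z$ has constant norm then $\tau=0$.

**Theorem 2** (proved in Appendix D). *Let the pairs be i.i.d. as above, and let $S\ge Cd$.*

*(a) We have $\|b_1\|\le C\sigma\tau$ and $\|b_2\|\le C\sigma d$. For $L\ge1$, with probability at least $1-e^{-L}-ke^{-cS}$,*
$$\Big\|\Sigma^{1/2}(m_{\rm WA}-m_{\rm BLR})+\frac{b_1}S+\frac{b_2}{S^2}\Big\|\le\frac{C\sigma}S\Big[\sqrt{\frac dS}\Big(\tau+\frac dS\Big)+d\sqrt{\frac Lk}+\frac Lk\Big].\tag{2}$$
*In particular, on this event,*
$$\Delta\le C\sigma\Big[\frac dS\sqrt{\frac Lk}+\frac L{Sk}+\frac\tau S+\frac d{S^2}\Big].$$

*(b) Let $d\ge3$, $2\le k\le e^{cS}$, $\sigma>0$ and $0\le\tau_0\le d$. There is a distribution of bounded pairs satisfying these assumptions, with $\Sigma=I$, $K=\sqrt2$ and $\tau\le\tau_0$, for which*
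$$\Delta\ge c\sigma\Big[\frac d{S\sqrt k}+\frac{\tau_0}S+\frac d{S^2}\Big]$$
*with probability at least $c$.*

For example, suppose that $S$ is a large fixed multiple of $d$ and that $\tau=0$. The chunk covariances are then accurate only to within a constant, and neither (1) nor a remainder of $(d/S)^{3/2}$ tends to zero. Theorem 2 shows that $d^2$ chunks bring the error down to order $\sigma/d$, and that in the worst case it goes no lower.

## 5 Weight Averaging over Many Chunks

The natural benchmark for $\Delta$ is $\sigma\sqrt{d/(kS)}$, the scale of the estimation error of $m_{\rm BLR}$. By Theorem 2, the worst-case error stays within a constant multiple of this benchmark precisely when
$$k\lesssim\min\{dS/\tau^2,\ S^3/d\}.$$
A remainder of $(d/S)^{3/2}$ would give only $S^2/d^2$ in place of $S^3/d$.

It remains to let $k\to\infty$ with $S$ fixed. Rare, badly conditioned chunks now matter, and they can prevent convergence.

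**Theorem 3** (proved in Appendix E).

*(a) For every $d$ there is a distribution of bounded i.i.d. pairs, with centred inputs and $\Sigma\succ0$, that has the following property. For every $S\ge d$, almost surely all the $\hat\Sigma_t$ are invertible and $\limsup_{k\to\infty}\Delta=\infty$.*

*(b) In the setting of Theorem 2, suppose also that for some $B\ge1$ and $\nu\in(0,1]$,*
$$\mathbb P(|\langle u,z\rangle|\le t)\le(Bt)^\nu\quad\text{for all unit }u\text{ and all }t>0.$$
*Allow $C$ to depend on $K,B,\nu$. Then, for $S\ge Cd$ and every $k\ge1$,*
$$(\mathbb E\Delta^2)^{1/2}\le C\sigma\Big[\frac d{S\sqrt k}+\frac\tau S+\frac d{S^2}\Big].$$
*Moreover, $\Sigma^{1/2}(m_{\rm WA}-m_{\rm BLR})$ converges almost surely to a deterministic vector $b_\infty$, and*
$$\Big\|b_\infty+\frac{b_1}S+\frac{b_2}{S^2}\Big\|\le C\sigma\sqrt{\frac dS}\Big(\frac\tau S+\frac d{S^2}\Big).$$

## 6 Conclusions

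We have found the worst-case distance between per-chunk weight averaging and Bayesian linear regression, both for arbitrary targets and for i.i.d. pairs. In the second case, the error that survives averaging is controlled by the variation in the norm of the whitened inputs, together with an unavoidable term $d/S^2$. Weight averaging can therefore be accurate even when no single chunk estimates the covariance precisely. Over an infinite stream, one must also control nearly singular chunks.

## A Limitations

Our rates are sharp for fixed $K$ and at a fixed confidence level; we have not optimised the dependence on $K$ or $L$. Apart from Theorem 1(a), the upper bounds require $S\ge Cd$, so they do not describe chunk sizes close to $d$. The lower bound of Theorem 2 is a worst case, and particular distributions can do better. All the results concern linear models.

## B Proof of Theorem 1

The error $\Delta$ is unchanged by an invertible linear map of the inputs. Except in the proofs of Theorems 1(a) and 3(a), we therefore take $\Sigma=I$. Write $\eta=\sqrt{d/S}$, which the condition $S\ge Cd$ makes as small as we need.

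We use the following concentration bound (Wainwright, 2019, Theorem 6.5). For $m$ i.i.d. inputs and $\ell\ge0$, with probability at least $1-e^{-\ell}$,
$$\Big\|\frac1m\sum_{i=1}^mx_ix_i^\top-I\Big\|\le C\Big(\sqrt{\frac{d+\ell}m}+\frac{d+\ell}m\Big).\tag{3}$$
Put $E_t=\hat\Sigma_t-I$ and $\mathcal A_t=\{\|E_t\|\le1/2\}$. By (3), $\mathbb P(\mathcal A_t^c)\le e^{-cS}$, and $\|E_t\|$ has $L^p$ norm at most $C_p\eta$ for each fixed $p$.

**Part (a).** For any vector $u$,
$$\langle u,m_{\rm WA}-m_{\rm BLR}\rangle=\frac1{kS}\sum_t\big\langle X_t(\hat\Sigma_t^{-1}-\hat\Sigma^{-1})u,\ y_t\big\rangle.\tag{4}$$
By Cauchy–Schwarz this is at most $a_y\sqrt{u^\top Ju/S}$, where
$$J=\frac1k\sum_t(\hat\Sigma_t^{-1}-\hat\Sigma^{-1})\hat\Sigma_t(\hat\Sigma_t^{-1}-\hat\Sigma^{-1})=\frac1k\sum_t\hat\Sigma_t^{-1}-\hat\Sigma^{-1}.$$
Expanding $(\hat\Sigma^{-1}-\Sigma^{-1})\hat\Sigma(\hat\Sigma^{-1}-\Sigma^{-1})\succeq0$ gives $\hat\Sigma^{-1}\succeq2\Sigma^{-1}-\Sigma^{-1}\hat\Sigma\Sigma^{-1}$. Hence
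$$J\preceq\frac1k\sum_t\Sigma^{-1}(\hat\Sigma_t-\Sigma)\hat\Sigma_t^{-1}(\hat\Sigma_t-\Sigma)\Sigma^{-1}.\tag{5}$$
Thus $\|J\|\le\epsilon^2/(\lambda^2(\lambda-\epsilon))$, which proves (a).

**Part (b).** Let $Z_t=S\|E_t\|^21_{\mathcal A_t}$. On $\bigcap_t\mathcal A_t$, (5) gives
$$\Delta^2\le\frac{2a_y^2}{S^2}\cdot\frac1k\sum_tZ_t .$$
We have $\mathbb P(Z_t>C(d+\ell))\le e^{-\ell}$ for every $\ell\ge0$. This follows from (3) when $d+\ell\le S$, and from $Z_t\le S/4$ otherwise. So the $Z_t$ are stochastically dominated by $C(d+Y_t)$, with $Y_t$ independent standard exponential variables. Since $\mathbb Ee^{Y_t/2}=2$, Markov's inequality gives $\sum_tY_t\le2k+2L$ with probability at least $1-e^{-L}$. This proves (b).

**Part (c).** The matrix $\mathbb E[\|x\|^2xx^\top]$ has trace at least $d^2$. Some unit vector $w$ therefore satisfies $\mathbb E[\|x\|^2\langle x,w\rangle^2]\ge d$. For any such $w$, let
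$$V(w)=\frac1k\sum_t\|(\hat\Sigma_t-\hat\Sigma)w\|,\qquad Z=\|(\hat\Sigma_1-\hat\Sigma_2)w\|.$$
Then $\mathbb EZ^2\ge2(d-1)/S\ge\eta^2$ and $\mathbb EZ^4\le C\eta^4$, so $\mathbb EZ\ge c\eta$ by Hölder's inequality. Exchangeability gives $\mathbb EV(w)\ge\mathbb EZ/2$, and also $V(w)\le\frac2k\sum_t\|E_t\|$. Therefore
$$\mathbb EV(w)\ge c\eta,\qquad \mathbb EV(w)^2\le C\eta^2.\tag{6}$$
By the Paley–Zygmund inequality and the restriction on $k$, with probability at least $c$ we have $V(w)\ge c\eta$ and all the $\mathcal A_t$ hold.

On this event take $u=\hat\Sigma w$, so that $\|u\|\le3/2$. Choose each $y_t$ of norm $a_y$ to maximise its term in (4). Then
$$\tfrac32\Delta\ge\frac{a_y}{k\sqrt S}\sum_t\|\hat\Sigma_t^{-1/2}(\hat\Sigma-\hat\Sigma_t)w\|\ge\sqrt{\tfrac23}\,\frac{a_y}{\sqrt S}V(w)\ge\frac{ca_y\sqrt d}S.\qquad\blacksquare$$

## C Cubic Forms of Sub-Gaussian Vectors

Let $G$ be a standard Gaussian vector in $\mathbb R^d$. Write $X\preceq_{\rm cx}Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every convex $\phi$. We need three known results.

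1. There is a universal $c_0>0$ such that $c_0x/K\preceq_{\rm cx}G$ for every centred $K$-sub-Gaussian vector $x$ (van Handel, 2025, Theorem 1.1).
2. If $X$ is finitely supported and $X\preceq_{\rm cx}G/2$, then $X$ and $G$ have a coupling with $\mathbb E[G\mid X]=X$ in which the conditional law of $G$ has a log-concave density with respect to the standard Gaussian measure (Hua et al., 2026, Proposition 3.3).
3. Any law with such a density satisfies $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$ (Brascamp & Lieb, 1976).

For a tensor $T$ of order three, write $T[v]=\langle T,v^{\otimes3}\rangle$.

**Lemma 4.** *For every such $T$, we have $\|T[x]\|_{L^2}\le C\sqrt d\,\|T\|_F$.*

*Proof.* Symmetrising $T$ preserves $T[x]$ and does not increase $\|T\|_F$. So take $T$ symmetric, with matrix slices $T_1,\dots,T_d$. By the first result and scaling, it is enough to treat $X\preceq_{\rm cx}G/2$. Conditional expectations of $X$ along increasing finite partitions that generate the Borel sets keep this property, and they converge to $X$ almost surely. By Fatou's lemma we may thus take $X$ finitely supported.

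Use the coupling in the second result, and let $N=G-X$ and $\Lambda=\mathbb E[NN^\top\mid X]$. Then
$$\mathbb E\big[T[G]\mid X\big]=T[X]+3\Big\langle\sum_jX_jT_j,\Lambda\Big\rangle+\sum_j\mathbb E\big[N_j\,N^\top T_jN\mid X\big].$$
The third result gives $\Lambda\preceq I$ and $\operatorname{Var}(N^\top T_jN\mid X)\le4\|T_j\|_F^2$. Since $N_j$ is conditionally centred, the last sum is at most $2\sum_j\|T_j\|_F\le2\sqrt d\|T\|_F$ in absolute value.

The middle term has $L^2$ norm at most $3\sqrt d\|T\|_F$, because $\|\Lambda\|_F\le\sqrt d$ and $\mathbb EXX^\top\preceq I$. Finally, Wick's formula gives
$$\mathbb E\,T[G]^2=6\|T\|_F^2+9\sum_j(\operatorname{tr}T_j)^2\le15d\|T\|_F^2.$$
Hence $\|T[X]\|_{L^2}\le9\sqrt d\|T\|_F$. $\blacksquare$

We will repeatedly use the moment bounds $\|\langle u,x\rangle\|_{L^p}\le C_p\|u\|$ and $(\mathbb E\|x\|^p)^{1/p}\le C_p\sqrt d$. By duality, these and Lemma 4 show that every scalar random variable $g$ satisfies
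$$\|\mathbb E[gx]\|\le\|g\|_{L^2},\qquad\|\mathbb E[gxx^\top]\|\le C\|g\|_{L^2},\qquad\|\mathbb E[gx^{\otimes3}]\|_F\le C\sqrt d\,\|g\|_{L^2}.\tag{7}$$

## D Proof of Theorem 2

For part (a), scale the targets so that $\sigma=1$, and put $\beta=\tau/S+d/S^2$. Throughout, $u$ is an arbitrary unit vector. Since $\mathbb E[ex]=0$,
$$\langle u,b_1\rangle=\mathbb E\big[e\langle u,x\rangle(\|x\|^2-d)\big],\qquad\langle u,b_2\rangle=\big\langle\mathbb E[ex^{\otimes3}],\ \mathbb E[\langle u,x\rangle x^{\otimes3}]\big\rangle .$$
Hölder's inequality and (7) give $\|b_1\|\le C\tau$ and $\|b_2\|\le Cd$.

### D.1 The Bias of One Chunk

Let $(x_i,e_i)_{i\le S}$ be one chunk. So that all expectations exist, we work with the regularised inverses
$$R_m=\Big(\sum_{i\le m}x_ix_i^\top+S^{-2}I\Big)^{-1}.$$
For $m\in\{S-2,S-1,S\}$ and each fixed $p$,
$$\big(\mathbb E\|SR_m-I\|^p\big)^{1/p}\le C_p\eta.\tag{8}$$
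Indeed, when the left side of (3) is at most $1/2$, the norm $\|SR_m-I\|$ is at most a constant times that quantity, plus $C/S$. The complementary event has probability at most $e^{-cS}$, and $\|SR_m\|\le S^3$ always.

**Proposition 5.** *The vector $b=\mathbb E\big[R_S\sum_{i\le S}e_ix_i\big]$ satisfies $\|b+b_1/S+b_2/S^2\|\le C\eta\beta$.*

*Proof.* **Step 1: leaving one point out.** Let $R=R_{S-1}$, $M=S\,\mathbb ER$ and $D=R-\mathbb ER$. By (8), $\|M-I\|\le C\eta\le1/2$. For deterministic $v$, define
$$\psi(v)=S\,\mathbb E\frac{Rv}{1+v^\top Rv},\qquad f(v)=\frac1{1+v^\top Mv/S}.$$
The Sherman–Morrison formula gives $R_Sx_S=Rx_S/(1+x_S^\top Rx_S)$. By exchangeability,
$$b=\mathbb E[e\,\psi(x)],\qquad I-S^{-2}\,\mathbb ER_S=\mathbb E[\psi(x)x^\top].\tag{9}$$

With $q=v^\top Dv$, we have the identity
$$\frac1{1+v^\top Rv}=f(v)-f(v)^2q+\frac{f(v)^2q^2}{1+v^\top Rv}.$$
Multiply by $S\,u^\top Rv=u^\top Mv+S\,u^\top Dv$ and take expectations. Setting $T_u=S\,\mathbb E[Du\otimes D]$, we obtain
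$$\begin{gathered}\langle u,\psi(v)\rangle=f(v)\,u^\top Mv-f(v)^2\,T_u[v]+\rho_u(v),\\ |\rho_u(v)|\le|u^\top Mv|\,\mathbb Eq^2+S\,\|u^\top Dv\|_{L^2}\|q\|_{L^4}^2 .\end{gathered}\tag{10}$$

**Step 2: the remainder.** Let $Q_j$ be the inverse defining $R$ with $x_j$ omitted. Then $R=Q_j-F(Q_j,x_j)$, where
$$F(Q,z)=\frac{Qzz^\top Q}{1+z^\top Qz}.$$
Write $\bar F(Q)=\mathbb E_xF(Q,x)$, and let $\mathbb E_j$ denote conditioning on $x_1,\dots,x_j$. The martingale decomposition of $D$ is
$$D=\sum_{j=1}^{S-1}D_j,\qquad D_j=-\mathbb E_j\big[F(Q_j,x_j)-\bar F(Q_j)\big].$$
For fixed $w,v$ we have $|w^\top F(Q_j,x_j)v|\le|\langle Q_jw,x_j\rangle\langle Q_jv,x_j\rangle|$. As $Q_j$ is independent of $x_j$, (8) gives $\|w^\top D_jv\|_{L^4}\le C\|w\|\|v\|/S^2$. Burkholder's inequality then yields
$$\|w^\top Dv\|_{L^4}\le C\Big(\sum_j\|w^\top D_jv\|_{L^4}^2\Big)^{1/2}\le C\|w\|\|v\|S^{-3/2}.$$
Thus $|\rho_u(v)|\le C|u^\top Mv|\,\|v\|^4S^{-3}+C\|v\|^5S^{-7/2}$, and
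$$\|\rho_u(x)\|_{L^2}\le Cd^2/S^3= C\eta^2d/S^2.\tag{11}$$

**Step 3: the cubic term.** Let $H_u=\mathbb E[\langle u,x\rangle x^{\otimes3}]-u\otimes I$. By (7), $\|H_u\|_F\le C\sqrt d$. We claim that
$$\|T_u-S^{-2}H_u\|_F\le C\eta\sqrt d/S^2.\tag{12}$$

Orthogonality of martingale differences gives $T_u=S\sum_j\mathbb E[D_ju\otimes D_j]$. Fix $j$, and put $z=x_j$ and $Q=Q_j$. Obtain $Q'$ from $Q$ by resampling $x_{j+1},\dots,x_{S-1}$. Then $z$ is independent of $(Q,Q')$, and
$$\mathbb E[D_ju\otimes D_j]=\mathbb E\big[(F(Q,z)-\bar F(Q))u\otimes(F(Q',z)-\bar F(Q'))\big]=S^{-4}\,\mathbb EW_j .$$
Here, with $U=SQ$, $U'=SQ'$, $h=(1+z^\top Qz)^{-1}$ and $h'=(1+z^\top Q'z)^{-1}$,
$$W_j=(U\otimes U'\otimes U')\Big(\mathbb E_z\big[hh'\langle Uu,z\rangle z^{\otimes3}\big]-\mathbb E_z\big[h\langle Uu,z\rangle z\big]\otimes\mathbb E_z\big[h'zz^\top\big]\Big).$$

Let $\zeta=\eta+\|U-I\|+\|U'-I\|$. Both $1-h$ and $1-h'$ lie between $0$ and $(1+\zeta)\|z\|^2/S$. Hence each of
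$$hh'\langle Uu,z\rangle-\langle u,z\rangle,\qquad h\langle Uu,z\rangle-\langle u,z\rangle,\qquad h'-1$$
has $L^2$ norm in $z$ at most $C\zeta$. Apply (7), using $\|A\|_F\le\sqrt d\|A\|$ for the matrix factor. The large bracket in $W_j$ is then within $C\sqrt d\,\zeta(1+\zeta)$ of $H_u$ in Frobenius norm.

The operator $U\otimes U'\otimes U'$ is within $(1+\zeta)^3-1$ of the identity. Therefore
$$\|W_j-H_u\|_F\le C\sqrt d\,\zeta(1+\zeta)^4 .$$
By (8), the expectation of the right side is at most $C\eta\sqrt d$. Since $T_u=S^{-3}\sum_{j<S}\mathbb EW_j$ and $1/S\le\eta$, this proves (12).

Lemma 4 gives $\|H_u[x]\|_{L^2}\le Cd$. Applying it also to (12), and using (10) and (11), we get
$$\big\|\langle u,\psi(x)\rangle-f(x)\,u^\top Mx+S^{-2}f(x)^2H_u[x]\big\|_{L^2}\le C\eta d/S^2.\tag{13}$$

**Step 4: $M$ is nearly a multiple of the identity.** Write $M=\mu I+\Gamma$ with $\operatorname{tr}\Gamma=0$, so that $|\mu-1|\le C\eta$. Let $f_0=(1+\mu d/S)^{-1}\ge1/2$. Then
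$$f(x)-f_0=-\frac{f(x)f_0}S\Big(\mu(\|x\|^2-d)+x^\top\Gamma x\Big),\tag{14}$$
and so $\|f(x)-f_0\|_{L^2}\le C(\tau/S+\eta^2\|\Gamma\|)$.

Substituting (13) into the second identity of (9) gives
$$\big\|M\,\mathbb E[f(x)xx^\top]-I\big\|\le Cd/S^2.$$
By (7), it follows that $\|f_0M-I\|\le C(\beta+\eta^2\|\Gamma\|)$. The traceless part of $f_0M-I$ is $f_0\Gamma$, and taking the traceless part at most doubles the operator norm. Hence $\|\Gamma\|\le C\beta+C\eta^2\|\Gamma\|$. For small $\eta$ this gives
$$\|\Gamma\|\le C\beta .$$

**Step 5: the expansion.** Substitute (13) into the first identity of (9). Since $\mathbb E[ex]=0$, we may subtract $f_0$ from $f$, which gives
$$\langle u,b\rangle=\mathbb E\big[e(f(x)-f_0)\,u^\top Mx\big]-S^{-2}\,\mathbb E\big[ef(x)^2H_u[x]\big]+O(\eta\beta).$$
Insert (14). The term containing $\Gamma$ is $O(\eta^2\|\Gamma\|)=O(\eta\beta)$. For the other terms, the bound $0\le1-f(x)\le2\|x\|^2/S$ gives
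$$\big\|\mu f_0f(x)\,u^\top Mx-\langle u,x\rangle\big\|_{L^4}\le C\eta,\qquad\|e(1-f(x)^2)\|_{L^2}\le C\eta^2.$$
By Hölder's inequality,
$$\langle u,b\rangle=-\langle u,b_1\rangle/S-\mathbb E\big[eH_u[x]\big]/S^2+O(\eta\beta).$$
Finally, $\mathbb E[eH_u[x]]=\langle u,b_2-b_1\rangle$ and $\|b_1\|/S^2\le C\eta\beta$. All the bounds are uniform in $u$. $\blacksquare$

### D.2 The Upper Bound

We use two inequalities of Pinelis (1994, Theorems 3.3 and 3.5) for independent centred vectors $\xi_1,\dots,\xi_k$ in a Hilbert space. Each conclusion holds with probability at least $1-2e^{-\ell}$, with a universal $C$.

- If $\|\xi_t\|\le A$, then $\|\frac1k\sum_t\xi_t\|\le CA\sqrt{\ell/k}$.
- If $\mathbb E\|\xi_t\|^p\le p!A^p$ for all integers $p\ge2$, then $\|\frac1k\sum_t\xi_t\|\le CA(\sqrt{\ell/k}+\ell/k)$.

Let $g_t$ be the average of $e_ix_i$ over chunk $t$, and let $\bar g=\frac1k\sum_tg_t$. The variables $e\langle u,x\rangle$ are centred and sub-exponential. Bernstein's inequality and a $1/2$-net of the sphere show that the bound (3) also holds for $\|\frac1m\sum_ie_ix_i\|$. Thus $\mathcal G_t=\mathcal A_t\cap\{\|g_t\|\le1\}$ fails with probability at most $e^{-cS}$.

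The least squares weights of chunk $t$ are $\theta^*+\hat\Sigma_t^{-1}g_t$, so
$$m_{\rm WA}-m_{\rm BLR}=\frac1k\sum_t(\hat\Sigma_t^{-1}-I)g_t-(\hat\Sigma^{-1}-I)\bar g.\tag{15}$$
Let $r_t=(\hat\Sigma_t^{-1}-I)g_t$ on $\mathcal G_t$, and $r_t=0$ otherwise.

We first compare $\mathbb Er_1$ with $b=\mathbb E[(SR_S-I)g_1]$. On $\mathcal G_1$ we have $\|SR_S-\hat\Sigma_1^{-1}\|\le4S^{-3}$. By (8) and Hölder's inequality, $\mathcal G_1^c$ contributes at most $Ce^{-cS}$ to $b$. Hence $\|\mathbb Er_1-b\|\le CS^{-3}\le C\eta\beta$, and Proposition 5 gives
$$\|\mathbb Er_1+b_1/S+b_2/S^2\|\le C\eta\beta.\tag{16}$$

Next, $\|r_t\|\le2\|E_t\|\|g_t\|1_{\mathcal G_t}\le1$. Treating $d+\ell\le S$ and $d+\ell>S$ separately, as before, we obtain
$$\mathbb P\big(\|r_t\|>C_1(d+\ell)/S\big)\le e^{-\ell}\quad\text{for all }\ell\ge0.\tag{17}$$
Write $r_t=r_t'+r_t''$, where $r_t'$ is the projection of $r_t$ onto the ball of radius $C_1d/S$. By (17), $\mathbb E\|r_t''\|^p\le p!(C_1/S)^p$. Centre the two parts and apply the two inequalities above with $\ell=L+2$. With probability at least $1-4e^{-\ell}$,
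$$\Big\|\frac1k\sum_tr_t-\mathbb Er_1\Big\|\le\frac CS\Big(d\sqrt{\frac Lk}+\frac Lk\Big).$$

On $\bigcap_t\mathcal G_t$ we also have $\|\hat\Sigma-I\|\le1/2$ and $\|\bar g\|\le1$. So (17), with $kS$ in place of $S$, bounds the last term of (15) by $C(d+L)/(kS)$ outside a further event of probability $e^{-\ell}$. Since $5e^{-\ell}\le e^{-L}$, combining these bounds with (16) proves (2). $\blacksquare$

### D.3 The Lower Bound

We give one example for each term. All three have centred bounded inputs with $\Sigma=I$, and satisfy the sub-Gaussian condition with $K=\sqrt2$. They also have $\theta^*=0$ and $|y|\le3/2$, so $e=y$ and we can take $\sigma=2$. Other values of $\sigma$ follow by scaling. Below, $s$ is a uniform sign, and all the variables used in a construction are independent.

**Example 1: the term $d/(S\sqrt k)$.** Let $x$ be uniform on $\{\pm1\}^d$ and let $y=s$. Then $\tau=0$. Conditionally on the inputs, (4) shows that $\Delta$ is the norm of a Rademacher sum with second moment $\operatorname{tr}J/(kS)$.

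Let $w_1,\dots,w_d$ be the coordinate vectors. Each satisfies (6), and hence so does $\bar V=\frac1d\sum_jV(w_j)$. With probability at least $c$, we thus have $\bar V\ge c\eta$ and all the $\mathcal A_t$ hold. On this event,
$$\operatorname{tr}J=\frac1k\sum_t\|\hat\Sigma_t^{-1/2}(\hat\Sigma-\hat\Sigma_t)\hat\Sigma^{-1}\|_F^2\ge\frac ck\sum_t\|\hat\Sigma_t-\hat\Sigma\|_F^2\ge cd\,\bar V^2\ge\frac{cd^2}S.$$
The conditional fourth moment of $\Delta$ is at most three times the square of its conditional second moment. The Paley–Zygmund inequality now gives $\Delta\ge cd/(S\sqrt k)$ with probability at least $c$.

**Example 2: the term $\tau_0/S$.** Let $w$ be uniform on $\{\pm1\}^d$, let $\gamma=\tau_0/(2d)\le1/2$, and set
$$x=\sqrt{1+\gamma s}\;w,\qquad y=\frac{s\,w_1}{\sqrt{1+\gamma s}},$$
where $w_1$ now denotes the first coordinate of $w$. Then $\mathbb E[xy]=0$ and $\tau=\gamma d=\tau_0/2$. The first coordinate of $b_1$ is $\mathbb E[sd(1+\gamma s)]=\tau_0/2$.

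**Example 3: the term $d/S^2$.** Build $w\in\mathbb R^{d-1}$ from $n=\lfloor(d-1)/2\rfloor$ independent planar blocks, adding one uniform sign if $d$ is even. Each block is uniform on the vertices of a centred equilateral triangle of circumradius $\sqrt2$. Then $w$ is centred and isotropic, and $\|w\|^2=d-1$.

The inner product of two independent blocks is $2$ with probability $1/3$ and $-1$ otherwise. It has mean $0$ and third moment $2$. Hence $\mathbb E\langle w,w'\rangle^3=2n$, where primes denote independent copies.

Let $\xi\in\{\pm1\}$ have mean $1/2$, and set
$$x=s\,(\xi,w),\qquad y=s\,(1-\xi/2).$$
The input is centred and isotropic, and it is $\sqrt2$-sub-Gaussian by Hoeffding's lemma. Since $\mathbb E[(1-\xi/2)\xi]=0$, we have $\mathbb E[xy]=0$. Since $\|x\|^2=d$, we have $\tau=0$ and $b_1=0$. The first coordinate of $b_2$ is
$$\mathbb E\big[(1-\xi/2)\,\xi'\,(\xi\xi'+\langle w,w'\rangle)^3\big].$$
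On expanding the cube, the terms that are odd in $\xi\xi'$ vanish because $\mathbb E[(1-\xi/2)\xi]=0$. The term linear in $\langle w,w'\rangle$ has mean zero. What remains is $\frac34\cdot\frac12\cdot2n\ge3d/16$.

**Combining the examples.** Let $\beta_0=\tau_0/S+d/S^2$ and $\varphi=d/(S\sqrt k)$. If $\tau_0$ exceeds a large constant times $d/S$, use Example 2 and the bound $\|b_2\|\le Cd$. Otherwise use Example 3. In both cases $\|b_1/S+b_2/S^2\|\ge c\beta_0$.

By (2) with $L=2$, with probability at least $1/2$,
$$\Delta\ge c\beta_0-C\eta\beta_0-C\varphi .$$
For small $\eta$, this is at least a constant times $\beta_0+\varphi$ whenever $\beta_0$ exceeds a large constant times $\varphi$. In the remaining case, Example 1 gives the same conclusion. $\blacksquare$

## E Proof of Theorem 3

**Part (a).** Let $x=\varrho\,\omega$, where $\omega$ is uniform on the unit sphere and $\varrho\in(0,1]$ is independent of $\omega$, with
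$$\mathbb P(\varrho\le t)=\frac1{1+\log(1/t)}.$$
Let $y$ be an independent uniform sign. The inputs are centred, bounded and have full-rank covariance. For $S\ge d$, each $X_t$ has rank $d$ almost surely.

Let $\hat\theta_t$ be the least squares weights of chunk $t$, and let $P$ be the projection onto the column space of $X_1$. Since $X_1\hat\theta_1=Py_1$,
$$\|\hat\theta_1\|\ge\frac{\|Py_1\|}{\sqrt S\,\max_{i\le S}\varrho_i}.$$
Given $X_1$, the variable $\|Py_1\|^2$ has mean $d$ and is at most $S$. So $\|Py_1\|$ has conditional mean at least $d/\sqrt S$, and
$$\mathbb E\|\hat\theta_1\|\ge\frac dS\,\mathbb E\frac1{\max_i\varrho_i}\ge\frac dS\int_1^\infty\frac{dv}{(1+\log v)^S}=\infty .$$
By the second Borel–Cantelli lemma, $\limsup_k\|\hat\theta_k\|/k=\infty$ almost surely. Writing $m_k$ for the weight average after $k$ chunks, we have $\hat\theta_k/k=m_k-\frac{k-1}km_{k-1}$. The sequence $m_k$ is therefore unbounded. Meanwhile $m_{\rm BLR}\to0$ by the strong law of large numbers, which proves (a).

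**Part (b).** Take $\Sigma=I$ and $\sigma=1$. Mourtada (2022, Theorem 4) shows that, under the small-ball condition and for $m\ge6d/\nu$,
$$\mathbb P\Big(\lambda_{\min}\Big(\frac1m\sum_{i\le m}x_ix_i^\top\Big)\le t\Big)\le(B't)^{\nu m/6}\quad\text{for }t\in(0,1),$$
where $B'$ depends only on $B$ and $\nu$. For $S\ge Cd$, the inverses $\hat\Sigma_t^{-1}$ and $\hat\Sigma^{-1}$ therefore exist almost surely, and their norms have sixth moments at most $C$.

Let $\tilde r_t=(\hat\Sigma_t^{-1}-I)g_t=-\hat\Sigma_t^{-1}E_tg_t$. By Hölder's inequality, $\|\tilde r_t\|$ has $L^2$ norm at most $Cd/S$. In the same way, the last term of (15) has $L^2$ norm at most $Cd/(kS)$.

Put $b_\infty=\mathbb E\tilde r_1$. Since $\tilde r_1=r_1$ on $\mathcal G_1$, Cauchy–Schwarz gives $\|b_\infty-\mathbb Er_1\|\le Ce^{-cS}\le C\eta\beta$. Together with (16), this proves the stated expansion of $b_\infty$, and in particular $\|b_\infty\|\le C\beta$.

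By (15) and the independence of the chunks,
$$(\mathbb E\Delta^2)^{1/2}\le\|b_\infty\|+\frac{Cd}{S\sqrt k}+\frac{Cd}{kS},$$
which is the mean square bound. Finally, the strong law shows that the first term of (15) tends to $b_\infty$ and the second tends to $0$, almost surely. $\blacksquare$
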